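\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Detecting anomaly windows with superexperts:\\ the price of a single score is $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anomaly detectors are judged by the incidents they catch, by how early they catch them, and by their false alarms, often at a threshold chosen after the scores have been issued. We determine what online aggregation of detectors can guarantee in these terms. For every $\varepsilon>0$ we give an efficient algorithm that works on arbitrary data under delayed feedback. For every superexpert, which may switch between detectors, some threshold on our scores raises at most $e+\varepsilon$ times as many false alarms and loses no more through missed and late detections. Both bounds hold in expectation, with additive terms that are polylogarithmic in the length of the stream. The factor $e$ is optimal: below it, no algorithm can even keep the number of missed incidents within a constant multiple of that of an expert. For bounded delays we find the critical factor for every number of experts. For two experts it is $4/3$.
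\end{abstract}

\section{Introduction}
A failure or an attack usually occupies an interval of a time-series, called an anomaly window. An operator needs one early alarm inside each window and few alarms elsewhere. Activity monitoring curves \cite{amoc} and the Numenta Anomaly Benchmark (NAB) \cite{nab} evaluate detectors in this way. A detector outputs scores, a threshold turns the scores into alarms, and only the earliest alarm in a window earns credit. Users differ in how many false alarms they tolerate, so the same scores have to serve at many thresholds.

Dzhamtyrova and Maple \cite{dm} proposed to combine detectors by the methods of prediction with expert advice. In their protocol labels arrive in \emph{packs}, as when an analyst reviews the system from time to time. Building on the Aggregating Algorithm \cite{vovk}, its version for packs \cite{packs}, and the share updates of \cite{hw}, they compete with \emph{superexperts}, which switch between detectors. Their regret is logarithmic and concerns the logarithmic or square loss, averaged over each pack. Such bounds say little about windows. A detector that fires only at the first point of each window is perfect for the operator. If the windows are long, its square loss is almost that of a detector that never fires.

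In this paper, we ask whether one sequence of scores can match every superexpert in the operator's terms. For losses that are sums over points, work on omniprediction \cite{omni,okk,gt} gives a positive answer. A single forecast competes with every expert at all prices of a false alarm simultaneously, with regret of order $\sqrt T$ up to logarithms over $T$ points. Windows create a new obstacle, because lowering a threshold can only add alarms. Suppose that a cautious detector is given high scores, and the threshold is lowered to admit a sensitive detector that catches the same windows at other moments. The first detector is now redundant, but we still pay for its false alarms. We show that in the worst case this costs exactly a factor of $e$ in false alarms. Once slightly more than this is paid, the remaining regret is polylogarithmic.

Several other lines of work are related. The ROC convex hull method \cite{rocch} changes the classifier with the operating point, so its alarm sets need not be nested. Prediction with memory \cite{memory} treats one fixed loss. Some metrics that are not sums over points admit no vanishing regret on adversarial data \cite{omma}. Nested solutions for all budgets are studied offline as incremental approximation, where the constant $e$ arises from online bidding \cite{bidding,incremental}, and ordered solutions for submodular objectives are learned online in \cite{sg}. We use online bidding in both our upper and our lower bound. The difficulty is that bidding needs the costs of the candidates, whereas the future false alarms of the detectors are unknown and may change arbitrarily.

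Our algorithm borrows several further ideas. Like the algorithms of \cite{okk,gt}, it keeps a weight for each constraint and responds to their mixture, following Blackwell \cite{blackwell}. Weights are multiplied by individual learning rates as in \cite{gse}, and interleaved copies are used as in \cite{wo}. The observation that the better of two randomly chosen experts has constant regret is from \cite{hints}. We prove a version of it for nested alarm sets.

\section{Contributions}
The first contribution is an algorithm, Bidding-share, that competes with all superexperts at all operating points for anomaly windows (Theorem~\ref{th:upper} and Corollary~\ref{cor:curve}). The coefficient of the superexpert's false alarms is arbitrarily close to $e$, and the coefficient of its detection loss is exactly one. The bounds concern totals rather than pack averages. Superexperts may switch at any point, and windows may cross the boundaries of packs. The sizes of the packs are unknown and do not appear in the bounds: only the anomalies inside a pack matter. We know of no earlier guarantee of this type for anomaly windows.

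The second contribution is a matching lower bound (Theorem~\ref{th:lower}). For $N$ experts and bounded packs, the critical factor equals the value $\beta_N$ of online bidding with $N$ targets. Above this factor the regret is polylogarithmic. Below it the regret is linear, whatever constant multiplies the expert's detection loss. We also show that our additive term for the detection loss is optimal up to logarithmic factors (Theorem~\ref{th:additive}).

\section{Framework}
A \emph{stream} consists of points $s=1,2,\dots$, divided into consecutive packs of sizes $D_1,D_2,\dots$. Some disjoint intervals of points are \emph{windows}. The label $y_s$ is $1$ inside a window and $0$ elsewhere. Each point $s$ of a window carries a penalty $\pi_s\in[0,1]$ for detecting the window at that point. Typically the penalty increases along the window. Experts $\mathcal E_1,\dots,\mathcal E_N$ output binary alarms. A detector whose score has $m$ possible values is represented by $m+1$ experts, one for each threshold.

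\begin{protocol}[Detection of windows under delayed feedback]~
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
FOR $t=1,2,\dots$\\
\> FOR each of the $D_t$ points $s$ of pack $t$\\
\>\> Experts output $\xi_s(i)\in\{0,1\}$, $i=1,\dots,N$\\
\>\> Learner outputs a score $\gamma_s\in\mathbb R$\\
\> END FOR\\
\> Nature reveals the labels of pack $t$, and all windows that have ended, with their penalties\\
END FOR
\end{tabbing}
\end{protocol}

For a set $X$ of alarms, the \emph{number of false alarms} and the \emph{detection loss} are
\begin{equation}\label{eq:FG}
F(X)=\sum_{s\in X}(1-y_s),\qquad G(X)=\sum_{\text{windows }V}\ \min_{s\in X\cap V}\pi_s ,
\end{equation}
where the minimum over the empty set is $1$. If all penalties are zero, $G$ counts missed windows.

A \emph{superexpert} $\mathcal S$ with $k$ switches divides the stream into $k+1$ intervals and copies one expert on each. We write $F(\mathcal S)$ and $G(\mathcal S)$ for the values of (\ref{eq:FG}) on its alarms, and similarly for experts.

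The stream, including the experts' alarms, is arbitrary but fixed in advance. The learner may randomise. For a threshold $x$ put
\[
F_x=\E F(\{s:\gamma_s\ge x\}),\qquad G_x=\E G(\{s:\gamma_s\ge x\}).
\]
An \emph{operating point} of the learner is a convex combination of pairs $(F_x,G_x)$. As for ROC curves, this corresponds to a randomised threshold.

The learner knows three integers $T$, $A$ and $L$, with $1\le A,L\le T$. The stream has at most $T$ points, at most $A$ windows begin in any pack, and $\sum y_s\le L$ over any pack. We assume that each window meets at most two packs. If a bound on the length of windows is known, the learner can arrange this by merging short packs, and $A$ and $L$ then refer to the merged packs. Our upper bounds hold unchanged for $y_s\in[0,1]$. This allows a discount for false alarms just after a window, as in NAB.

\section{Online bidding}
In this section, we recall the bidding problem \cite{bidding}. Let $b=(b_1,\dots,b_n)$ with $0<b_1<\dots<b_n$. A \emph{bid set} is a set $S\subseteq\{1,\dots,n\}$ containing $n$. Its bids are paid in increasing order until an unknown target $i$ is reached:
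\[
\mathrm{cost}_i(S)=\sum_{l\in S,\ l\le i^+}b_l,\qquad i^+=\min\{l\in S:l\ge i\}.
\]
Define
\[
\beta(b)=\min_{\text{random }S}\ \max_i\ \frac{\E\,\mathrm{cost}_i(S)}{b_i},\qquad
\beta_N=\sup\{\beta(b):b\text{ has length at most }N\}.
\]

\begin{lemma}\label{lem:bidding}
We have $\beta_2=4/3$, and $e\big(1-\frac{3}{2\sqrt N}\big)\le\beta_N\le e$ for all $N$.
\end{lemma}
The limit $e$ is known \cite{bidding}. A short proof of the lemma is included in the Appendix.

\section{Competing with superexperts at every threshold}
Fix an integer $q\ge40$, which controls the accuracy, and put $\kappa=1/q$ and $J=\lceil4q\ln(qT)\rceil$. The learner's thresholds are the \emph{levels} $j=-J,\dots,J$. Level $j$ has a price of a false alarm, a cap, a range and a learning rate:
\[
c_j=(1+\kappa)^j,\quad M_j=(q+1)L+\lceil q^2A/c_j\rceil,\quad
B_j=2q(2J+1)Lc_j+2q^3A,\quad \eta_j=\frac{\kappa}{10B_j}.
\]

\paragraph{Epochs.} Draw $\sigma$ uniformly from $\{1,\dots,q\}$. The first $\sigma$ packs form the first \emph{core}, and each following group of $q$ packs forms another core. An \emph{epoch} is a core together with the next pack, cut short if the stream ends. Thus each window lies inside the epoch in whose core it begins. An epoch also ends before the next epoch of the same parity begins.

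For a set $X$ of points of an epoch, let $f(X)=F(X)$, and let $g(X)$ be the part of $G(X)$ due to windows that begin in the core. Both functions are known at the end of the epoch. They are non-negative and satisfy
\begin{equation}\label{eq:union}
f(X\cup X')\le f(X)+f(X'),\qquad g(X\cup X')\le\min\{g(X),g(X')\}.
\end{equation}

\paragraph{Detectors.} Let $[X]_j$ be the first $M_j$ points of $X$, or all of $X$ if it has fewer. The \emph{detector} $h(j,i)$ copies the first $M_j$ alarms of $\mathcal E_i$ in the epoch, and its alarm set is $H_{j,i}$. We treat these as $N(2J+1)$ different detectors and put $\beta=e$. In the \emph{bounded case}, where it is known that no pack has more than $L$ points, the caps have no effect. We may then identify $h(j,i)$ with $\mathcal E_i$ and put $\beta=\beta_N$.

At the start of an epoch the learner holds weights $w_{j,i}>0$, with $w_j=\sum_iw_{j,i}$. It selects detectors for the levels in two ways. The first is economical in false alarms. The second is used rarely and removes the square-root term from the regret.

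\paragraph{Plans.} A \emph{plan} divides the levels into intervals and assigns a detector to each interval. Let $U_j$ be the union of the alarm sets of the detectors assigned to the levels $j,j+1,\dots,J$. For a detector $h$ put
\[
\mathsf a(h)=\sum_{[l,m]}\ \sum_{j\le m}w_jc_j,\qquad
\mathsf b(h)=\sum_{[l,m]}\ \sum_{j=l}^{m}w_j,
\]
where $[l,m]$ runs over the intervals to which $h$ is assigned. These quantities reflect that the false alarms of $h$ are paid at all lower levels too. A random plan is \emph{balanced} if, for every $h$,
\begin{equation}\label{eq:balanced}
\E\,\mathsf a(h)\le\beta\sum_{(j,i):\,h(j,i)=h}w_{j,i}c_j,\qquad
\E\,\mathsf b(h)\le\sum_{(j,i):\,h(j,i)=h}w_{j,i}.
\end{equation}
These conditions do not involve the data of the epoch. Lemma~\ref{lem:plan} shows that they can always be met. Plans are paths from $-J-1$ to $J$ in the graph with one edge from $l-1$ to $m$ for each interval $[l,m]$ and each detector. Conditions (\ref{eq:balanced}) are linear in the corresponding unit flow. A balanced plan can therefore be found by a linear programme with $O(NJ^3)$ variables.

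\paragraph{Reserves.} Divide $(0,1]$, from left to right, into intervals $K_{-J},\dots,K_J$ with lengths proportional to $w_jc_j$. Let $I_l=(2^{-l-1},2^{-l}]$ for $l\ge0$. Draw four uniform points from each $I_l$. A point that falls in $K_j$ selects the detector $h(j,i)$ with probability $w_{j,i}/w_j$. For $u\in I_l$, let $Z(u)$ be the union of the alarm sets of the detectors drawn from $I_0,\dots,I_{l+1}$. Finally draw $u_j$ uniformly from $K_j$ and put $Z_j=Z(u_j)$. All draws are independent, and only finitely many are needed.

The sets $U_j$ and $Z_j$ both decrease as $j$ increases. Whether a point belongs to them can be decided as soon as the experts have announced their alarms for that point.

\begin{protocol}[Bidding-share]\label{prot:alg}~
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
Input: $q,T,A,L$\\
1 \> draw $\sigma$; initialise two tables, for odd and for even epochs, with all $v_{j,i}=1$\\
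2 \> FOR each epoch, using the table of its parity\\
3 \>\> set $w_{j,i}=\eta_jv_{j,i}$; independently draw a balanced plan and a reserve\\
4 \>\> with probability $\kappa$ let $Y_j=U_j\cup Z_j$ for all $j$; otherwise let $Y_j=U_j$ for all $j$\\
5 \>\> at each point $s$ propose the largest $j$ with $s\in[Y_j]_j$, or $-J-1$ if there is none\\
6 \>\> at the end of the epoch let $X_j$ be the set of points with proposal at least $j$, and compute\\
\>\>\> $r_{j,i}=c_j\big((1+\kappa)f(X_j)-(1+3\kappa)(\beta+16\kappa)f(H_{j,i})\big)+g(Y_j)-g(H_{j,i})$\\
7 \>\> update $v_{j,i}:=v_{j,i}\exp(\eta_jr_{j,i})+1$\\
8 \> END FOR\\
Output: $\gamma_s$ is the largest proposal for $s$ among the one or two epochs that contain $s$
\end{tabbing}
\end{protocol}
The term $+1$ in line 7 plays the role of the share update. To state the bounds, put $\Lambda=\ln\big(N(2J+1)(T+1)\big)$ and
\begin{align*}
P&=42(k+1)q^2(2J+1)L\Lambda=O\big(q^3(k+1)L\ln^2(qNT)\big),\\
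Q&=42(k+1)q^4A\Lambda=O\big(q^4(k+1)A\ln(qNT)\big).
\end{align*}

\begin{theorem}\label{th:upper}
Let $\beta=e$, or $\beta=\beta_N$ in the bounded case. For every stream, every $k$, every superexpert $\mathcal S$ with $k$ switches and every level $j$, the scores of Bidding-share satisfy
\begin{equation}\label{eq:main}
c_jF_j+G_j\le c_j\Big(\big(\beta+\tfrac{30}{q}\big)F(\mathcal S)+P\Big)+G(\mathcal S)+Q.
\end{equation}
\end{theorem}
A user who knows the price of a false alarm can thus select a level in advance and act in real time. The next corollary separates the two kinds of error.

\begin{corollary}\label{cor:curve}
Under the conditions of Theorem~\ref{th:upper}, for every superexpert $\mathcal S$ with $k$ switches there is an operating point $(F,G)$, mixing at most two adjacent levels, such that
\[
F\le\big(\beta+\tfrac{34}{q}\big)F(\mathcal S)+3P,\qquad G\le G(\mathcal S)+2Q.
\]
\end{corollary}
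The algorithm does not need to know $k$. For fixed $q$, the additional detection loss is $O((k+1)A\ln(NT))$. This is the form of the Fixed-share bound for mixable losses, although the detection loss of a randomly chosen expert is linear in the weights. The proofs are in the Appendix.

\section{Lower bounds}
Lower bounds for thresholds chosen in hindsight need care. Byrne \cite{byrne} observed that, with immediate feedback, a learner can obtain a perfect ROC curve without any knowledge. It places each new score between those of the past normal points and those of the past anomalies. The following theorems allow arbitrary real scores, so they also cover strategies of this kind.

\begin{theorem}\label{th:lower}
Let $N\ge2$, $0\le\beta<\beta_N$ and $\alpha\ge1$. There are a pack size $D$ and a number $\varepsilon>0$ with the following property. For every learner and every $T$ divisible by $D$, there are a stream of $T$ points in packs of size $D$ and an expert $\mathcal E_i$ such that no operating point satisfies both
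\begin{equation}\label{eq:impossible}
F\le\beta F(\mathcal E_i)+\varepsilon T\qquad\text{and}\qquad G\le\alpha G(\mathcal E_i)+\varepsilon T.
\end{equation}
In this stream all penalties are zero and every window lies inside a pack.
\end{theorem}
These streams belong to the bounded case with $A=L=D$. Hence Corollary~\ref{cor:curve} and Theorem~\ref{th:lower} show that $\beta_N$ is the critical factor for $N$ experts and bounded packs. By Lemma~\ref{lem:bidding}, no factor below $e$ works for all $N$.

The last theorem shows that the factors $A$ and $k+1$ in $Q$ are necessary.

\begin{theorem}\label{th:additive}
Let $A,K\ge1$ and $k\ge0$ be integers, and suppose that $d=\lfloor\ln N/\ln(8K)\rfloor\ge1$. For every learner there is a stream of $8KA(k+1)d$ points, with $A$ anomalous points in each pack, on which a superexpert with $k$ switches has $F=G=0$, while every operating point with $F\le K$ has $G\ge A(k+1)d/4$.
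\end{theorem}

\section{Conclusions}
We have determined the price of aggregating anomaly detectors into a single score when performance is measured on anomaly windows. Any factor above $e$ in false alarms suffices to match the detection loss of every superexpert, with polylogarithmic regret and under delayed feedback. No factor below $e$ suffices for all numbers of experts.

Our guarantees are in expectation and assume that the stream does not react to the scores. The constants in the additive terms are large, and we have not tested the algorithm on data. It remains open how fast these terms must grow as the factor approaches its critical value.

\section*{Appendix}

{\bf Proof of Lemma \ref{lem:bidding}}
\begin{proof}
Let $b=(x,1)$, and let the first bid be made with probability $p$. The two ratios are $p+(1-p)/x$ and $1+px$. Equalising them gives $\beta(b)=1/(1-x+x^2)$, whose maximum is $4/3$.

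For the upper bound, draw $u$ uniformly from $[0,1)$. For each integer $m$, put in $S$ the largest $l$ with $b_l\le e^{m+u}$, if there is one. The first number $e^{m+u}$ that is at least $b_i$ has the form $b_ie^{u'}$ with $u'$ uniform on $[0,1)$. Summing a geometric series gives $\E\,\mathrm{cost}_i(S)\le\frac{e}{e-1}b_i\,\E e^{u'}=eb_i$.

For the lower bound, let $z=1+N^{-1/2}$ and $b_i=z^i$ for $i\le N$. Define $p_i>0$ by $\sum_{l\ge i}p_l=z^{1-i}$. Then $\sum_ip_ib_i=1+N(z-1)=1+\sqrt N$. For $S=\{l_1<l_2<\dots\}$ and $l_0=0$, the inequality $e^x\ge ex$ gives
\[
\sum_ip_i\,\mathrm{cost}_i(S)=\sum_mz^{l_m-l_{m-1}}\ge eN\ln z\ge e\big(\sqrt N-\tfrac12\big).
\]
Dividing by $1+\sqrt N$ completes the proof.
\end{proof}

In Lemmas \ref{lem:plan}--\ref{lem:weights} we consider one epoch and condition on $\sigma$ and on the draws of all earlier epochs. The weights, the functions $f$ and $g$, and the sets $H_{j,i}$ are then fixed. We write
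\[
f_{j,i}=f(H_{j,i}),\qquad g_{j,i}=g(H_{j,i}),\qquad x_+=\max\{x,0\},\qquad
\avg{x_{j,i}}=\sum_{j,i}w_{j,i}\,\E x_{j,i}.
\]

\begin{lemma}\label{lem:plan}
A balanced plan exists. Every balanced plan satisfies
\[
\avg{c_jf(U_j)}\le\beta\avg{c_jf_{j,i}},\qquad\avg{g(U_j)-g_{j,i}}\le0.
\]
\end{lemma}
\begin{proof}
The vectors $(\E\,\mathsf a(h),\E\,\mathsf b(h))_h$ of random plans form a compact convex set. By separation, it suffices to show that for any numbers $\phi_h,\psi_h\ge0$ some random plan satisfies
\begin{equation}\label{eq:dual}
\E\sum_h\big(\mathsf a(h)\phi_h+\mathsf b(h)\psi_h\big)\le\sum_{j,i}w_{j,i}\big(\beta c_j\phi_{h(j,i)}+\psi_{h(j,i)}\big).
\end{equation}
Let $h_j$ minimise $\beta c_j\phi_h+\psi_h$ over all detectors. Adding the optimality inequalities for two levels shows that $\phi_{h_j}$ is non-increasing in $j$. The optimality of $h_l$ also shows that
\begin{equation}\label{eq:pareto}
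\phi_{h_l}\ge\phi_{h_j}\quad\text{implies}\quad\psi_{h_l}\le\psi_{h_j}.
\end{equation}
For each value taken by $\phi_{h_j}$, fix one of the detectors $h_j$ with that value as its representative. Let $b_1<\dots<b_n$ be the positive values. We have $\beta(b)\le\beta$, by Lemma~\ref{lem:bidding} in general and because $n\le N$ in the bounded case. Draw an optimal random bid set $S$. If $\phi_{h_j}=b_l$, assign to level $j$ the representative of $b_{l^+}$. If $\phi_{h_j}=0$, assign the representative of $0$. The levels that receive the same detector form an interval, so this defines a plan.

Consider a level $j$ with $\phi_{h_j}=b_l$. The sum of $\phi$ over the intervals that meet $[j,J]$ is at most $\mathrm{cost}_l(S)$, so its expectation is at most $\beta\phi_{h_j}$. If $\phi_{h_j}=0$, this sum is zero. By (\ref{eq:pareto}), the detector assigned to $j$ has $\psi\le\psi_{h_j}$. Collecting the terms on the left of (\ref{eq:dual}) by levels, we bound it by $\sum_jw_j(\beta c_j\phi_{h_j}+\psi_{h_j})$. This is at most the right-hand side.

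For the second claim, (\ref{eq:union}) gives $\sum_jw_jc_jf(U_j)\le\sum_h\mathsf a(h)f(h)$ and $\sum_jw_jg(U_j)\le\sum_h\mathsf b(h)g(h)$, where $h$ also denotes the alarm set of the detector. Take expectations and apply (\ref{eq:balanced}).
\end{proof}

\begin{lemma}\label{lem:reserve}
The reserve satisfies
\[
\avg{c_jf(Z_j)}\le16\avg{c_jf_{j,i}},\qquad
2\avg{(g(Z_j)-g_{j,i})_+}\le\avg{(g_{j,i}-g(Z_j))_+}.
\]
\end{lemma}
\begin{proof}
Both claims are homogeneous in the weights, so assume that $|K_j|=w_jc_j$. For $u\in K_j$ put $c(u)=c_j$ and $\bar f(u)=\sum_iw_{j,i}f_{j,i}/w_j$. A draw from $I_l$ is used in $Z(u)$ only if $u\le2^{1-l}=4|I_l|$. There are four such draws, so
\[
\avg{c_jf(Z_j)}=\int_0^1\E f(Z(u))\,du\le\sum_l4\cdot4|I_l|\cdot\frac1{|I_l|}\int_{I_l}\bar f(u)\,du=16\avg{c_jf_{j,i}}.
\]

Now fix $\tau\ge0$. For $u\in K_j$ let $z(u)=\sum_{i:\,g_{j,i}\le\tau}w_{j,i}/w_j$, and let $z_l$ be the mean of $z$ over $I_l$. Thus a detector drawn from $I_l$ has loss at most $\tau$ with probability $z_l$. We have
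\begin{align}
\sum_{j,i}w_{j,i}\Prob\big(g_{j,i}\le\tau<g(Z_j)\big)&=\int_0^1z(u)\,\Prob\big(g(Z(u))>\tau\big)\frac{du}{c(u)},\label{eq:worse}\\
\sum_{j,i}w_{j,i}\Prob\big(g(Z_j)\le\tau<g_{j,i}\big)&=\int_0^1(1-z(u))\,\Prob\big(g(Z(u))\le\tau\big)\frac{du}{c(u)}.\label{eq:better}
\end{align}
We compare the part of (\ref{eq:worse}) over $I_l$ with the part of (\ref{eq:better}) over $I_{l+1}$. Put $\bar c=c(2^{-l-1})$.

On $I_l$ we have $c(u)\ge\bar c$. By (\ref{eq:union}), $g(Z(u))>\tau$ only if all the draws from $I_l$ and $I_{l+1}$ have loss above $\tau$. The first part is therefore at most
\[
z_l(1-z_l)^4(1-z_{l+1})\,|I_l|/\bar c.
\]
On $I_{l+1}$ we have $c(u)\le\bar c$, and $\Prob(g(Z(u))\le\tau)\ge1-(1-z_l)^4\ge4z_l(1-z_l)^4$. The second part is therefore at least
\[
4z_l(1-z_l)^4(1-z_{l+1})\,|I_{l+1}|/\bar c.
\]
Since $|I_l|=2|I_{l+1}|$, summing over $l$ shows that (\ref{eq:better}) is at least twice (\ref{eq:worse}). Integrating over $\tau$ gives the second claim.
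\end{proof}

\begin{lemma}\label{lem:mix}
Let $x_{j,i}=g(Y_j)-g_{j,i}$. Then
\[
\avg{c_jf(Y_j)}\le(\beta+16\kappa)\avg{c_jf_{j,i}},\qquad\avg{x_{j,i}+\tfrac\kappa5|x_{j,i}|}\le0.
\]
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:union}) and Lemmas \ref{lem:plan} and \ref{lem:reserve}. For the second, omit the indices and put $u=g(U_j)-g_{j,i}$ and $z=g(Z_j)-g_{j,i}$. Considering the two possible signs of $\min\{u,z\}$, we see that
\[
2\min\{u,z\}\le-(-u)_++2z_+-(-z)_+.
\]
Lemma~\ref{lem:reserve} gives $\avg{2z_+-(-z)_+}\le0$. Lemma~\ref{lem:plan} gives $\avg u\le0$, that is, $\avg{u_+}\le\avg{(-u)_+}$. Hence $\avg{\min\{u,z\}}\le-\frac12\avg{u_+}$. By line 4 of Protocol~\ref{prot:alg} and the inequality $x\le u$,
\[
\avg x\le(1-\kappa)\avg u+\kappa\avg{\min\{u,z\}}\le-\tfrac\kappa2\avg{x_+}.
\]
In particular $\avg x\le0$, and $\avg{|x|}=2\avg{x_+}-\avg x\le-(4/\kappa+1)\avg x\le-(5/\kappa)\avg x$.
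\end{proof}

\begin{lemma}\label{lem:caps}
If $[Y]_j\subseteq X\subseteq Y$, then
\begin{equation}\label{eq:cap}
f(X)\le f(Y),\qquad g(X)\le g(Y)+\kappa c_jf(X).
\end{equation}
In particular this holds for $X=X_j$ and $Y=Y_j$. Moreover, $c_jf(X_j)+qA\le B_j$, $4c_jf_{j,i}\le B_j$, and $g\le qA$.
\end{lemma}
\begin{proof}
At most $qA$ windows begin in a core, so $g\le qA$. The first inequality in (\ref{eq:cap}) is clear, and so is the second if $X=Y$. If $X\ne Y$, then $|X|\ge M_j$. The labels in an epoch sum to at most $(q+1)L$, so $f(X)\ge q^2A/c_j$. Thus $\kappa c_jf(X)\ge qA\ge g(X)$.

By line 5, $X_j=\bigcup_{l\ge j}[Y_l]_l$. The sets $Y_l$ decrease, so $[Y_j]_j\subseteq X_j\subseteq Y_j$. Finally, $M_l\le2qL+q^2A/c_l$ and $\sum_{l\ge j}c_j/c_l\le q+1$. Therefore
\[
c_jf(X_j)+qA\le2q(2J+1)Lc_j+(q^3+q^2+q)A\le B_j,
\]
and $4c_jf_{j,i}\le4c_jM_j\le8qLc_j+4q^2A\le B_j$.
\end{proof}

\begin{lemma}\label{lem:weights}
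We have $\E\sum_{j,i}v_{j,i}\exp(\eta_jr_{j,i})\le\sum_{j,i}v_{j,i}$.
\end{lemma}
\begin{proof}
Put $a=c_jf(X_j)$, $b=(\beta+16\kappa)c_jf_{j,i}$ and $x=x_{j,i}$, so that $r=r_{j,i}=(1+\kappa)a-(1+3\kappa)b+x$. By Lemma~\ref{lem:caps}, the numbers $a$, $b$ and $|x|$ lie in $[0,B_j]$. Hence $|\eta_jr|\le1$ and
\[
r^2\le2(1+3\kappa)^2\max\{a,b\}^2+2x^2\le4B_j(a+b)+2B_j|x|.
\]
Since $\eta_jB_j=\kappa/10$, it follows that
\[
r+\eta_jr^2\le(1+2\kappa)(a-b)+x+\tfrac\kappa5|x|.
\]
Lemma~\ref{lem:mix} and the inequality $f(X_j)\le f(Y_j)$ now give $\avg{r+\eta_jr^2}\le0$. The claim follows because $e^z\le1+z+z^2$ for $|z|\le1$ and $w_{j,i}=\eta_jv_{j,i}$.
\end{proof}

{\bf Proof of Theorem \ref{th:upper}}
\begin{proof}
First condition on $\sigma$. There are at most $T$ epochs. By Lemma~\ref{lem:weights} and line 7, the expected sum of the entries of either table is always at most $N(2J+1)(T+1)=e^\Lambda$. Every entry is at least $1$. So after any fixed run of consecutive epochs of the same parity, $v_{j,i}\ge\exp(\eta_j\sum r_{j,i})$, where the sum is over the run. Jensen's inequality gives
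\begin{equation}\label{eq:run}
\E\sum r_{j,i}\le\Lambda/\eta_j=10q\Lambda B_j.
\end{equation}

Put $\beta'=(1+3\kappa)(\beta+16\kappa)+\kappa$. For each epoch let $X^*$ be the set of alarms of $\mathcal S$ in it, and let
\[
\Delta=c_jf(X_j)+g(X_j)-\beta'c_jf(X^*)-g(X^*).
\]
Suppose that the epoch lies in one of the $k+1$ intervals of $\mathcal S$, where $\mathcal S$ copies $\mathcal E_i$. Then $H_{j,i}=[X^*]_j$. Applying (\ref{eq:cap}) to the pairs $(X_j,Y_j)$ and $(H_{j,i},X^*)$ gives $\Delta\le r_{j,i}$. Such epochs form at most $2(k+1)$ runs to which (\ref{eq:run}) applies. There are at most $2k$ other epochs, and in each of them $\Delta\le B_j$ by Lemma~\ref{lem:caps}. Hence
\begin{equation}\label{eq:total}
\E\sum_{\text{epochs}}\Delta\le(k+1)(20q\Lambda+2)B_j\le21(k+1)q\Lambda B_j=c_jP+Q.
\end{equation}

The set $\{s:\gamma_s\ge j\}$ is the union of the sets $X_j$ over all epochs. Its number of false alarms is at most $\sum f(X_j)$, and its detection loss is at most $\sum g(X_j)$. Each window begins in exactly one core and lies inside the corresponding epoch, so $\sum g(X^*)=G(\mathcal S)$.

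Now average over $\sigma$. A given pack belongs to two epochs with probability at most $\kappa$, so $\E\sum f(X^*)\le(1+\kappa)F(\mathcal S)$. Thus (\ref{eq:total}) gives
\[
c_jF_j+G_j\le(1+\kappa)\beta'c_jF(\mathcal S)+G(\mathcal S)+c_jP+Q.
\]
For $\kappa\le1/40$ we have $(1+\kappa)(1+3\kappa)\le1+4.1\kappa$ and $\beta+17\kappa\le3.15$. Therefore $(1+\kappa)\beta'\le(1+4.1\kappa)(\beta+17\kappa)\le\beta+30\kappa$.
\end{proof}

{\bf Proof of Theorem \ref{th:lower}}
\begin{proof}
Choose $n\le N$ and $0<b_1<\dots<b_n=1$ with $\beta(b)>\beta$, and put $b_0=0$. We use $n$ experts and duplicate them if $n<N$. Let $\zeta\in(0,1/4)$ and $p=\sum_{i=1}^n\zeta^i\le2\zeta$.

\emph{The stream.} A pack consists of $R$ blocks, each with positions $0,1,\dots,n+1$, so $D=R(n+2)$. Each block independently receives one window:
\[
\begin{array}{lll}
{[0,i]}&\text{with probability }(1-p)(b_{i+1}-b_i),&i=0,\dots,n-1,\\[2pt]
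{[i,n]}&\text{with probability }\zeta^i,&i=1,\dots,n.
\end{array}
\]
Position $0$ is normal with probability $p$. Position $l\in[1,n]$ is normal with probability between $(1-p)b_l$ and $b_l+p$. Expert $\mathcal E_i$ raises alarms at positions $0$ and $i$ of every block. Per block, it has on average at most $b_i+2p$ false alarms and $\sum_{l>i}\zeta^l\le2\zeta^{i+1}$ missed windows.

\emph{Scores define bids.} Let $\Psi_i=F/(1-p)+n\zeta^{-i}G$. For a fixed set $X$ of alarms in one block,
\begin{equation}\label{eq:block}
\E\Psi_i(X)\ge\sum_{l\in X\cap[1,n]}b_l+n\cdot\mathbf 1\{X\cap[i,n]=\emptyset\}.
\end{equation}
List the positions $1,\dots,n$ of the block in order of decreasing score, breaking ties by position. Let $S$ consist of the positions that exceed all their predecessors in the list. Then $S$ is a bid set.

The alarm set $X$ of any threshold meets $[1,n]$ in an initial part of the list. If $X$ meets $[i,n]$, it contains all the elements of $S$ up to $i^+$. Otherwise the right-hand side of (\ref{eq:block}) is at least $n\ge\mathrm{cost}_i(S)$. In both cases $\E\Psi_i(X)\ge\mathrm{cost}_i(S)$.

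\emph{Choosing the threshold in hindsight gains little.} Condition on the learner's randomisation and on the earlier packs. The scores in the current pack are then fixed, and thresholds produce at most $D+1$ alarm sets. For each of them, $\Psi_i$ is a sum of $R$ independent terms in $[0,C]$, where $C=2(n+2)+n\zeta^{-n}$. Among $D+1$ such sums, the largest shortfall of a sum below its mean has expectation at most $C\sqrt{R\ln(D+1)/2}$. This is the usual maximal inequality obtained from Hoeffding's lemma \cite{cbl}. Write this bound as $R\rho$, and note that $\rho\to0$ as $R\to\infty$.

Let $m=T/(n+2)$ be the number of blocks. The set $S$ of a uniformly chosen block is a random bid set, so there is an $i$ with $\E\,\mathrm{cost}_i(S)\ge\beta(b)b_i$. The value of $\Psi_i$ at any threshold is at least the sum, over the packs, of its minimum over thresholds in each pack. Averaging over the random stream, we obtain
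\[
\E\inf_{\text{operating points}}\Psi_i\ge m\big(\beta(b)b_i-\rho\big).
\]

Suppose that on every stream some operating point satisfied (\ref{eq:impossible}) for this $i$. Taking expectations and dividing by $m$ would give
\[
\beta(b)b_i-\rho\le\frac{\beta(b_i+2p)}{1-p}+2\alpha n\zeta+\varepsilon(n+2)(2+n\zeta^{-n}).
\]
We have $(\beta(b)-\beta)b_i\ge(\beta(b)-\beta)b_1>0$. So this inequality fails for every $i$ if we first choose $\zeta$ small, then $R$ large, and then $\varepsilon$ small. These choices depend neither on the learner nor on $T$.
\end{proof}

{\bf Proof of Theorem \ref{th:additive}}
\begin{proof}
The stream has $k+1$ segments of $d$ packs, and each pack has $A$ blocks of $8K$ points. For each pack draw one position uniformly and independently from $\{1,\dots,8K\}$. In every block of the pack, this position is a window of length one with zero penalty. There are $W=A(k+1)d$ windows in total.

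Index $(8K)^d\le N$ experts by the vectors $z\in\{1,\dots,8K\}^d$, and let the other experts be silent. In the $t$th pack of each segment, expert $z$ raises an alarm at position $z_t$ of every block. One expert is perfect on each segment, so a superexpert with $k$ switches has $F=G=0$.

List the points of a block by decreasing score, breaking ties by position. Call its window \emph{buried} if it is in the second half of the list. This has probability $1/2$. Hence on some stream the expected number of buried windows is at least $W/2$. A threshold either misses all buried windows or raises at least $4K$ false alarms. In both cases $G+WF/(4K)$ is at least the number of buried windows. On this stream every operating point therefore satisfies $G+WF/(4K)\ge W/2$, and $F\le K$ implies $G\ge W/4$.
\end{proof}

{\bf Proof of Corollary \ref{cor:curve}}
\begin{proof}
Put $\bar F=(\beta+30\kappa)F(\mathcal S)+2P$ and $\bar G=G(\mathcal S)+2Q$, and let $x_j=F_j-\bar F$ and $z_j=G_j-\bar G$. Then (\ref{eq:main}) reads
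\begin{equation}\label{eq:lines}
c_jx_j+z_j\le-c_jP-Q.
\end{equation}
We first consider the extreme levels. We have $c_J\ge(qT)^3$, $Q/P\le q^2T$ and $P/Q\le9T^2$. Hence $c_JP\ge T+Q$ and $c_JQ\ge4T+P$. Also $-z_J\le T+2Q$ and $-x_{-J}\le4T+2P$. Substituting these bounds in (\ref{eq:lines}) gives $x_J\le0$ and $z_{-J}\le0$.

If $x_{-J}\le0$, level $-J$ is the required operating point. Otherwise there is a $j$ with $x_j>0\ge x_{j+1}$. Choose $\lambda\in[0,1]$ such that $\lambda c_jx_j+(1-\lambda)c_{j+1}x_{j+1}=0$. Mix levels $j$ and $j+1$ with weights $\lambda$ and $1-\lambda$. By (\ref{eq:lines}), $\lambda z_j+(1-\lambda)z_{j+1}\le0$, so $G\le\bar G$. Since $c_{j+1}=(1+\kappa)c_j$,
\[
\lambda x_j+(1-\lambda)x_{j+1}=-\kappa(1-\lambda)x_{j+1}\le\kappa\bar F.
\]
Therefore $F\le(1+\kappa)\bar F\le(\beta+34\kappa)F(\mathcal S)+3P$.
\end{proof}

\end{document}
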